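# Complexity of Nonlinear Equilibrium under a Lipschitz condition at the equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Polyak's Nonlinear Equilibrium (NE) for $n$ goods and $m$ resources. The price and resource operators are strongly monotone with modulus $\gamma$. They have Lipschitz constant $L$ at the equilibrium and a global, possibly infinite, Lipschitz constant $M\ge L$. The technological matrix has norm at most $L$. When $L/\gamma$ exceeds an absolute constant and the dimension is unrestricted, we prove that $\Theta(\min\{L^2/\gamma^2,M/\gamma\}\ln\varepsilon^{-1})$ evaluations are necessary and sufficient for relative accuracy $\varepsilon$, even with randomization. Thus the better of the projected pseudo-gradient (PPG) and extra pseudo-gradient (EPG) methods is optimal. If the operators have concave and convex potentials, respectively, a new multiplicative method needs only $O((L/\gamma)\ln^2(n+m)\ln\varepsilon^{-1})$ evaluations, whatever $M$ is. For $M\ge L^2/\gamma$ this is optimal in high dimension up to the factor $\ln^2(n+m)$.

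**Keywords:** Nonlinear Equilibrium, Variational inequality, Lower complexity bound, Integrability, Multiplicative updates.

## 1 Introduction

In the linear programming model of resource allocation, the prices of goods and the supplies of resources are fixed. R. Polyak [9], [10] lets the prices $c(x)$ respond to the output $x$, and the supplies $b(\lambda)$ respond to the resource prices $\lambda$. For an $m\times n$ technological matrix $A$, an NE is a point $y^*=(x^*;\lambda^*)\in\Omega=\mathbb R^n_+\times\mathbb R^m_+$ solving the variational inequality (VI)

$$(g(y^*),y-y^*)\le0\quad\forall y\in\Omega,\qquad g(y)=(c(x)-A^T\lambda;\ Ax-b(\lambda)).\tag{1}$$

The basic hypotheses of [10] compare an arbitrary point with $y^*$ only. Let $\gamma$ and $L$ be the strong monotonicity and Lipschitz constants in this local sense. The PPG method then needs $O(L^2\gamma^{-2}\ln\varepsilon^{-1})$ steps. The EPG method, based on [6], needs $O(M\gamma^{-1}\ln\varepsilon^{-1})$ steps, but $M$ must be a Lipschitz constant for *all* pairs of points. One letter denotes both constants in [10], although $M$ can be arbitrarily larger than $L$. We ask:

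*If the law of supply and demand holds everywhere, can the square be removed while only the Lipschitz constant at the equilibrium is controlled?*

Without monotonicity away from $y^*$ it cannot. Guille-Escuret et al. [5] proved that gradient descent is optimal under the two local conditions, but their examples are not required to be monotone or uniformly Lipschitz. The standard lower bounds for strongly monotone Lipschitz operators [15] use affine maps, for which $L=M$, so they give only $L/\gamma$.

In the positive direction, Goujaud, Taylor and Dieuleveut [4] showed that a quadratic upper bound at the minimizer can replace smoothness in the analysis of averaged gradient descent. Their result concerns convex minimization on the whole space. To our knowledge, the gap between $L/\gamma$ and $L^2/\gamma^2$ has not been addressed for monotone operators, or for potentials given only on an orthant.

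The answer depends on whether the operators are *integrable*, that is, whether they come from a concave utility and a convex potential.

Our first result is the lower bound $\min\{L^2/\gamma^2,M/\gamma\}\ln\varepsilon^{-1}$, up to a constant factor, for globally strongly monotone operators. It holds for randomized methods once $L/\gamma$ and $n-m$ are large enough. Hence knowing both constants gives no more than the choice between PPG and EPG.

Our second result is a multiplicative pseudo-gradient (MPG) method for integrable operators, which needs $O((L/\gamma)\ln^2(n+m)\ln\varepsilon^{-1})$ steps and no global Lipschitz condition. A new method is required: when the equilibrium is on the boundary of $\Omega$, the key inequality of [4] can fail, and both PPG and EPG can take order $L^2/\gamma^2$ steps.

Our third result is the lower bound $\min\{L/\gamma,\sqrt{M/\gamma}\}\ln\varepsilon^{-1}$ for integrable operators, under the same restrictions as the first.

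Section 2 states the assumptions. Section 3 constructs the hard operators, and Section 4 proves the lower bounds. Sections 5 and 6 describe and analyze the MPG method. The Appendix estimates the constants of the hard operators, and the last section lists what remains open.

## 2 Basic Assumptions

Put $d=n+m$, $G(y)=(-c(x);b(\lambda))$ and $Sy=(A^T\lambda;-Ax)$. Then $g=-G-S$, the matrix $S$ is skew-symmetric, and $\|S\|=\|A\|$. Norms are Euclidean unless marked otherwise, and $\mathbf 1$ is a vector of ones.

We always assume that an NE exists, that $\|A\|\le L$, and that $c$ and $b$ are *well defined* in the sense of [10]: for some $\gamma>0$ and all $y\in\Omega$,

$$(G(y)-G(y^*),y-y^*)\ge\gamma\|y-y^*\|^2,\tag{2}$$

$$\|G(y)-G(y^*)\|\le L\|y-y^*\|.\tag{3}$$

The values of $c$ and $b$ may have any sign; indeed (2) forces $c_j$ to become negative as $x_j$ grows from its equilibrium level.

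The global versions of (2) and (3), for $L\le M\le\infty$ and all $y,z\in\Omega$, are

$$(G(y)-G(z),y-z)\ge\gamma\|y-z\|^2,\tag{4}$$

$$\|G(y)-G(z)\|\le M\|y-z\|.\tag{5}$$

The operators are *integrable* if there is a convex $f:\Omega\to\mathbb R$ with

$$f(z)\ge f(y)+(G(y),z-y)\quad\forall y,z\in\Omega.\tag{6}$$

A *method* knows $A$, the constants, a point $y_0\in\Omega$ and a positive bound $r\ge\|y_0-y^*\|$. It evaluates $G$ at points of $\Omega$ chosen adaptively, possibly at random. It must return an *$\varepsilon$-solution*, a point $y$ with $\|y-y^*\|\le\varepsilon r$.

We use Theorems 2 and 4 of [10], with the constants $2L$ and $2M$ for $g$. With a suitable step length $t$:

a) under (2) and (3), the PPG step $y\mapsto[y+tg(y)]_+$ multiplies $\|y-y^*\|^2$ by at most $1-\gamma^2/(4L^2)$;

b) under (2) and (5) with $M<\infty$, the EPG step $y\mapsto[y+tg([y+tg(y)]_+)]_+$ multiplies it by at most $1-\gamma/(4M)$.

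## 3 A Hard Price Operator

As in the classical lower bounds [8], each evaluation will reveal essentially one new coordinate. The difficulty is to keep the operator monotone everywhere and small near the solution. We build it from the solution map of an auxiliary VI.

Fix an integer $K\ge1$. We treat two cases together: the monotone case (M), with $N=K^2$, and the integrable case (I), with $N=K$. Let

$$\mu=8N,\qquad \ell=32K,\qquad h=\Big(\frac{\mathbf 1}{\mu};\frac{\sqrt N}{\mu};\frac14\Big)\in\mathbb R^N\times\mathbb R\times\mathbb R.$$

Then $\|h\|<1/3$. For $z=(\xi;\tau;\eta)$ put $v=\xi-(h,z)\mathbf 1$. For $p\in\mathbb R^N$ put $\sigma=\sum_ip_i$, and let $Q=\{p\ge0:\sigma\le\mu\}$. Define

$$\text{(M)}\quad\Psi_i(p)=\frac{i-1}{4N}+\frac{p_1+\dots+p_i}{32K^2}+\frac\nu\ell,\qquad\nu=\min\{[\sigma-\ell\tau]_+,\mu\};$$

$$\text{(I)}\quad\Psi_i(p)=\frac{i-1}{4N}+\frac{p_i}{64K^2}+\frac\sigma\ell,\qquad\nu=0.$$

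Because

$$\sum_ip_i(p_1+\dots+p_i)=\tfrac12(\|p\|^2+\sigma^2),\tag{7}$$

the continuous operator $\Psi$ is strongly monotone in $p$. Hence there is a unique $p\in Q$ with

$$(\Psi(p)-v,p'-p)\ge0\quad\forall p'\in Q.\tag{8}$$

With this $p$, set

$$H(z)=(p;-\nu;0)-\sigma h.$$

In case (M), the surcharge $\nu$ is a capped form of the augmented Lagrangian multiplier update [12]. It keeps $H$ small near the origin and vanishes when $\tau$ is large.

**Lemma 1.** *1) $H$ is monotone and $72K^2$-Lipschitz. In case (I) it is a gradient.*

*2) For all $z$, $\|H(z)\|\le143K\|z\|$ and $\|H(z)\|\le19N$.*

*Proof.* 1) Let $\Delta$ denote differences between two arguments. Adding the two inequalities (8) gives

$$(\Delta H,\Delta z)=(\Delta p,\Delta v)-\Delta\nu\,\Delta\tau\ge(\Delta p,\Delta\Psi)-\Delta\nu\,\Delta\tau.$$

In case (M), $\nu$ is the projection of $\sigma-\ell\tau$ on $[0,\mu]$, so $\Delta\nu(\Delta\sigma-\ell\Delta\tau)\ge(\Delta\nu)^2$. Using (7), $\ell\le64K^2$ and $\|h\|<1/3$, we obtain in both cases

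$$(\Delta H,\Delta z)\ge\frac{\|\Delta p\|^2+(\Delta\sigma)^2+(\Delta\nu)^2}{64K^2}\ge\frac{\|\Delta H\|^2}{72K^2}.$$

In case (I), $\Psi$ is the gradient of a strongly convex quadratic $\psi$. Then $H$ is the gradient in $z$ of $\max_{p\in Q}\{(v,p)-\psi(p)\}$.

2) We have $\|v\|_\infty\le\frac43\|z\|$. If $p\ne0$, taking $p'=0$ in (8) gives $(\Psi(p),p)\le\sigma\|v\|_\infty$. Thus $\nu\le\ell\|v\|_\infty$ in case (M), and $\sigma\le\ell\|v\|_\infty$ in case (I). If $p=0$, then $\nu\le\ell|\tau|$. In case (M), the definition of $\nu$ and $\sigma\le\mu$ give $\sigma\le\nu+\ell|\tau|$.

So in all cases $\nu\le\frac43\ell\|z\|$ and $\sigma\le\frac73\ell\|z\|$, and also $\nu,\sigma\le\mu$. Both bounds follow from $\|H\|\le\frac43\sigma+\nu$. □

**Lemma 2.** *Let $1\le k\le N$. Suppose that $|\xi_i-1|\le\frac1{20N}$ for $i\ge k$, that $|\tau-\sqrt N|\le\frac1{20N}$, and that $\eta\le0.3$. Then $\sigma=\mu$, $p_i=0$ for $i>k$, and*

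$$H(z)=(p-\mathbf 1;\,-\sqrt N;\,-\mu/4).\tag{9}$$

*Among such $z$, the vector $p$ depends only on $\xi_1,\dots,\xi_k$.*

*Proof.* In case (M) we have $\ell\tau\ge\mu$, so $\nu=0$. Therefore $\Psi_i(p)\le1/2$ in both cases. Let $X=\max_i\xi_i\ge0.95$. Then $(h,z)\le X/8+0.21$, so $\max_iv_i>1/2$. If $\sigma<\mu$, then (8) would give $\Psi_i(p)\ge v_i$ for all $i$. Hence $\sigma=\mu$, and (9) follows.

Suppose that $p_i>0$ for some $i>k$. Moving mass from $i$ to $k$ in (8) gives $\Psi_i(p)-\Psi_k(p)\le v_i-v_k\le\frac1{10N}$. But $\Psi_i(p)-\Psi_k(p)\ge\frac1{4N}-\frac1{8N}$ in both cases, a contradiction.

Thus $p$ is the unique solution of (8) on the face $\{p\in Q:p_1+\dots+p_k=\mu\}$. On this face the terms proportional to $\mathbf 1$ drop out, and only $\xi_1,\dots,\xi_k$ remain. □

We now link $J$ copies of $H$ at decreasing scales. Split $\mathbb R^D$, $D=J(N+1)$, into blocks $0,\dots,J-1$ of length $N+1$. Let $\Pi_jz$ consist of block $j$ followed by the first coordinate of block $j+1$, or by $0$ if $j=J-1$. Let block $j$ of $z^0$ be $4^{-j}(\mathbf 1;\sqrt N)$, so that $\|z^0\|\le1.5\sqrt N$. Put

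$$\Gamma(z)=\sum_{j=0}^{J-1}4^{-j}\Pi_j^TH(4^j\Pi_jz),\qquad\Theta(u)=z^0+\Gamma(z^0+u).\tag{10}$$

For $t=jN+k\le JN$ with $0\le k<N$, let $V_t$ be spanned by blocks $0,\dots,j-1$ and the first $k$ coordinates of block $j$. Let $P_t$ be the projection on $V_t$, and let $\delta=4^{-J}/(20N)$.

**Lemma 3.** *If $t<JN$ and all coordinates of $u$ outside $V_t$ are at most $\delta$ in absolute value, then $\Theta(u)=P_{t+1}\Theta(P_{t+1}u)$.*

*Proof.* Write $t=jN+k$. The terms of (10) before the $j$-th read and change only coordinates in $V_{t+1}$. Lemma 2 applies to the $j$-th term with index $k+1$. It applies to every later term with index $1$, so there $p=(\mu,0,\dots,0)$.

By (9), the parts $(-\mathbf 1;-\sqrt N)$ cancel $z^0$ on all blocks $i\ge j$. For $i>j$, the entry $4^{-i}\mu$ in the first coordinate of block $i$ is cancelled by the entry $-4^{-(i-1)}\mu/4$ of the preceding term. Hence $\Theta(u)\in V_{t+1}$. The same argument applies to $P_{t+1}u$, and the last assertion of Lemma 2 gives $\Theta(u)=\Theta(P_{t+1}u)$. □

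## 4 Lower Complexity Bounds

To treat randomized methods we use a random rotation and a soft projection, following [14] and [1].

Fix a smooth function $\phi$ with $\phi(t)=t$ on $[0,1]$, $0\le\phi'\le1$, and $\phi'=0$ on $[2,\infty)$. For $w\in\mathbb R^n$ let $\pi(w)=R\phi(\|w\|/R)\,w/\|w\|$, with $\pi(0)=0$. Then $\|\pi(w)\|\le2R$, and $\pi(w)=w$ for $\|w\|\le R$. For an $n\times D$ matrix $U$ with orthonormal columns, put

$$F_U(w)=w+\pi'(w)^TU\Theta(U^T\pi(w)),\qquad w^*=-Uz^0.\tag{11}$$

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that, for $R=54C_0N$, the operator $F_U$ is $\frac12$-strongly monotone, is $146K^2$-Lipschitz, and satisfies $\|F_U(w)\|\le287K\|w-w^*\|$ on $\mathbb R^n$. In case (I) it is a gradient.*

The proof is in the Appendix.

**Theorem 1.** *Suppose that $\chi=\min\{L/\gamma,\sqrt{M/\gamma}\}\ge600$ and $0<\varepsilon\le1/4$. Put $K=\lfloor\chi/600\rfloor$ and $J=\lfloor\log_4\varepsilon^{-1}\rfloor$. There is $n_0$, bounded by a polynomial in $K/\varepsilon$, such that the following holds for every $A$ with $\|A\|\le L$ and $n-m\ge n_0$, and every $y_0>0$.*

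*1) For any method making fewer than $JK^2$ evaluations, there are $c$ and $b$ satisfying (2)–(5) on which, given $r=\|y_0-y^*\|$, it fails to return an $\varepsilon$-solution with probability at least $0.9$.*

*2) For any method making fewer than $JK$ evaluations, such $c$ and $b$ can be chosen integrable.*

*3) Over all dimensions, the optimal worst-case number of evaluations under (2)–(5) is*

$$\Theta\Big(\min\Big\{\frac{L^2}{\gamma^2},\frac M\gamma\Big\}\ln\varepsilon^{-1}\Big).\tag{12}$$

*It is attained by PPG if $M\ge L^2/\gamma$, and by EPG otherwise.*

*Proof.* 1)–2) Use case (M) for the first assertion and case (I) for the second. Let the columns of $U$ be a uniformly random orthonormal system in $\ker A$. With $y_0=(x_0;\lambda_0)$ and $\rho=\min_jx_{0,j}/(2\sqrt N)$, define

$$c(x)=A^T\lambda_0-2\gamma\rho F_U\Big(\frac{x-x_0}\rho\Big),\qquad b(\lambda)=Ax_0+\gamma(\lambda-\lambda_0).$$

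The point $y^*=(x_0+\rho w^*;\lambda_0)$ is positive and $g(y^*)=0$. Lemma 4 gives (2)–(5), since $574K\gamma\le L$ and $292K^2\gamma\le M$. In case (I) it also gives (6), because a monotone gradient has a convex potential.

Neither $b$ nor $r=\rho\|z^0\|$ depends on $U$. We may therefore assume that the method evaluates $F_U$ at $w_1,\dots,w_{JN-1}$ and returns $w_{JN}$.

Fix its random seed. Consider an auxiliary run in which the $t$-th answer is computed from (11) with $\Theta(\cdot)$ replaced by $P_t\Theta(P_t\,\cdot)$. In this run, $w_t$ depends on $U$ only through $UP_{t-1}$. Given $UP_{t-1}$, each remaining column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $n-m-D$. By Markov's inequality,

$$\Pr\{|(U_i,\pi(w_t))|>\delta\}\le\frac{4R^2}{(n-m-D)\delta^2}.$$

Take $n_0=D+40JNDR^2\delta^{-2}$. With probability at least $0.9$, for every $t\le JN$ all coordinates of $U^T\pi(w_t)$ outside $V_{t-1}$ are at most $\delta$ in absolute value. On this event, Lemma 3 and induction show that the auxiliary run is the true run.

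The last coordinate lies outside $V_{JN-1}$. So if $\|w_{JN}\|\le R$, then

$$\|w_{JN}-w^*\|\ge4^{1-J}\sqrt N-\delta\ge2\cdot4^{-J}\|w^*\|>\varepsilon\|w^*\|.$$

If $\|w_{JN}\|>R$, the error exceeds $\|w^*\|$. Averaging over the seed, we obtain a fixed $U$ with the required failure probability.

3) Combine 1) with a) and b) of Section 2. □

## 5 Multiplicative Pseudo-Gradient Method for finding NE

From now on we assume only (2), (3), (6) and $\|A\|\le L$. The auxiliary symbols of Sections 3 and 4 are not used again until the Appendix.

If these assumptions held on all of $\mathbb R^d$, then as in [4] we would have

$$(G(y)-G(y^*),y-y^*)\ge\frac1{2L}\|G(y)-G(y^*)\|^2.\tag{13}$$

On $\Omega$ this can fail, and so can the acceleration of EPG.

**Example 1.** Let $\gamma\le1$, $A=0$, $b(\lambda)=\gamma\lambda$ and $\lambda_0=0$. On $\mathbb R^n_+$ consider the convex function

$$\frac\gamma2\|x\|^2+\frac1{2\gamma}\big[\gamma\|x\|-\min_ix_i\big]_+^2.$$

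Let $\mathbf e_j$ be the unit vector of the first smallest coordinate of $x$. Take $c(0)=0$ and, for $x\neq0$, the subgradient

$$-c(x)=\gamma x+\gamma^{-1}[\gamma\|x\|-x_j]_+(\gamma x/\|x\|-\mathbf e_j).$$

Then $y^*=0$, and (2)–(4) and (6) hold with $L=3$. If $x_j=0$, then $c(x)=\|x\|\mathbf e_j-2\gamma x$, which violates (13) for small $\gamma$.

For any $t>0$, the PPG step from such an $x$ gives $\hat x=[1-2\gamma t]_+x+t\|x\|\mathbf e_j$. Minimizing over $t$ shows that $\|\hat x\|^2\ge\|x\|^2/(1+4\gamma^2)$. If $\hat x$ also has a zero coordinate, the EPG step gives $\alpha x+t\|\hat x\|\mathbf e_{j'}$ with $\alpha\ge[1-2\gamma t]_+$. Its squared norm is at least $\|x\|^2/(1+4\gamma^2)^2$.

Starting from $x_0=\mathbf e_1$, these bounds apply for $n-2$ steps. For large $n$, both methods therefore need order $\gamma^{-2}\ln\varepsilon^{-1}$ steps, with any sequence of step lengths.

A one-sided form of (13) survives. Divide $A$, $b$ and $c$ by $L$, so that $L=1$ and the modulus becomes the condition number $\varkappa=\gamma/L$. For $v\ge0$ put

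$$\varphi(e,v)=\max_{t\ge-v}\Big(et-\frac{t^2}2\Big)=\begin{cases}e^2/2,&e\ge-v,\\-ev-v^2/2,&e\le-v.\end{cases}$$

**Lemma 5.** *Let $y\in\Omega$, $e=G(y)-G(y^*)$ and $0\le v\le y^*$. Then*

$$\frac\varkappa2\|y-y^*\|^2\le(G(y)+Sy,y-y^*)-\sum_j\varphi(e_j,v_j).\tag{14}$$

*Proof.* Let $f_0(y)=f(y)-f(y^*)-(G(y^*),y-y^*)$. Integrating (2) and (3) along the segment from $y^*$ gives $\frac\varkappa2\|y-y^*\|^2\le f_0(y)\le\frac12\|y-y^*\|^2$. By (6), $f_0(z)\ge f_0(y)+(e,z-y)$ for $z\in\Omega$. Hence

$$(e,y-y^*)\ge\frac\varkappa2\|y-y^*\|^2+(e,z-y^*)-\frac12\|z-y^*\|^2.$$

Maximize over $z\ge y^*-v$. Finally, (1) and the skew-symmetry of $S$ give $(e,y-y^*)\le(G(y)+Sy,y-y^*)$. □

Thus the poorly controlled signals are those that push a nearly zero coordinate upward. A multiplicative update responds weakly to them. Its proper rate depends on the unknown $y^*$, so we divide each coordinate among accounts with different rates.

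A *stage* of the MPG method starts from $y_0\in\Omega$ and $r\ge\|y_0-y^*\|$. Set

$$q=\lceil\log_2(8d)\rceil,\qquad\Lambda=8000q,\qquad T=\lceil41600\,q\Lambda/\varkappa\rceil,$$

$$l=[y_0-r\mathbf 1]_+,\qquad u=y_0-l+\frac r{\sqrt d}\mathbf 1.$$

Coordinate $j$ has accounts $k=1,\dots,q$, with parameters

$$\beta_{jk}=2^ku_j,\qquad h_{jk}=\Lambda\beta_{jk},\qquad a_{jk}=36h_{jk},\qquad\bar w_{jk}=\min\{\beta_{jk},2r\}.$$

The initial balances are $w^0_{j1}=u_j$ and $w^0_{jk}=4^{-q}u_j$ for $k\ge2$. Define

$$Y(w)_j=l_j+\sum_kw_{jk},\qquad\mathcal U_{jk}(z,\xi)=\min\{\bar w_{jk},\,z\exp(-\xi/a_{jk})\}.$$

Write $G^s=G(y_s)$, and let $\tilde G^s_{jk}$ be the projection of $G^s_j$ on $[G^0_j-h_{jk},G^0_j+h_{jk}]$. For $s=1,\dots,T$, the predictor is

$$\hat w^s_{jk}=\mathcal U_{jk}\big(w^{s-1}_{jk},\ (SY(w^{s-1}))_j+\tilde G^{s-1}_{jk}\big),\qquad y_s=Y(\hat w^s).\tag{15}$$

With $\zeta^s_{jk}=\tilde G^s_{jk}-\tilde G^{s-1}_{jk}$, the corrector is

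$$w^s_{jk}=\mathcal U_{jk}\big(w^{s-1}_{jk},\ (Sy_s)_j+\tilde G^s_{jk}+3(\zeta^s_{jk})^2/a_{jk}\big).\tag{16}$$

If $G^s_j>G^0_j+h_{jk}$, the account is then *closed*: we reset $w^s_{jk}=0$, and it stays zero for the rest of the stage. The stage returns $\bar y=T^{-1}\sum_{s=1}^Ty_s$. The next stage starts from $\bar y$ and $r/2$.

This is again a pricing mechanism. Each production account grows or shrinks in proportion to its size, according to the profit on the good. It is closed when the price falls by more than its tolerance $h_{jk}$. The accounts for resource prices respond in the same way to excess demand.

The predictor–corrector form comes from [7], and the reuse of the preceding evaluation from [11]. The quadratic correction with several rates is taken from online learning [13], [2], as is the device of adding several learners [3]. What is new is their use against the one-sided bound (14), through the clipping and closing rules.

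## 6 Convergence rate of the MPG method

Let $B_{jk}(z,w)=a_{jk}(z\ln(z/w)-z+w)$, with $B_{jk}(0,w)=a_{jk}w$.

**Lemma 6.** *Let $0\le p_{jk}\le\bar w_{jk}$, with $p_{jk}=0$ for every account closed during the stage. Then*

$$\sum_{s,j,k}\big((Sy_s)_j+\tilde G^s_{jk}\big)(\hat w^s_{jk}-p_{jk})\le\sum_{j,k}\Big(B_{jk}(p_{jk},w^0_{jk})+\frac{3p_{jk}}{a_{jk}}\sum_s(\zeta^s_{jk})^2\Big).\tag{17}$$

*Proof.* Accounts closed at an earlier step contribute zero. Fix a step and an open account, and omit the indices. Let $w$ be the old balance and $w^+$ the result of (16) before any closing.

The point $w'=\mathcal U(w,\xi)$ minimizes $\xi z+B(z,w)$ on $[0,\bar w]$. Therefore

$$\xi(w'-z)\le B(z,w)-B(z,w')-B(w',w)\quad\forall z\in[0,\bar w].$$

Apply this to (15) with $z=w^+$ and to (16) with $z=p$, and add. With $\theta=\zeta+3\zeta^2/a$ and $\delta_j=(S(y_s-Y(w^{s-1})))_j$, we get

$$\begin{aligned}\big((Sy_s)_j+\tilde G^s+3\zeta^2/a\big)(\hat w-p)\le{}&B(p,w)-B(p,w^+)+(\theta+\delta_j)(\hat w-w^+)\\&-B(w^+,\hat w)-B(\hat w,w).\end{aligned}$$

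Since $|\zeta|\le2h=a/18$, we have $|\theta|\le\frac76|\zeta|\le a/2$. Maximizing over $w^+\ge0$ and using $\exp(-t)-1+t\le t^2$ for $|t|\le1$ gives

$$\theta(\hat w-w^+)-\tfrac12B(w^+,\hat w)\le\frac{a\hat w}2\Big(\exp\Big(-\frac{2\theta}a\Big)-1+\frac{2\theta}a\Big)\le\frac{3\hat w\zeta^2}a.$$

This cancels the same term on the left-hand side.

On $[0,\beta]$ we have $B(z,z')\ge\frac a{2\beta}(z-z')^2=18\Lambda(z-z')^2$. Hence

$$\delta_j(\hat w-w^+)-\tfrac12B(w^+,\hat w)\le\frac{\delta_j^2}{36\Lambda}.$$

Since $\|S\|\le1$, the sum of these bounds over all accounts is at most $q^2\|\hat w^s-w^{s-1}\|^2/(36\Lambda)$. This does not exceed the sum of the terms $B(\hat w,w)$.

Closing an account only decreases $B(0,w^+)$. Summing over $s$ proves (17). □

**Theorem 2.** *Let $c$ and $b$ be well defined and integrable, i.e. (2), (3) and (6) hold, and let $\|A\|\le L$. Then, for $\varkappa=\gamma/L$ and $0<\varepsilon\le1/2$:*

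*1) each stage satisfies $\|\bar y-y^*\|\le r/2$;*

*2) the MPG method finds an $\varepsilon$-solution with $O(\varkappa^{-1}\ln^2d\,\ln\varepsilon^{-1})$ evaluations;*

*3) if $m\le n$, an evaluation costs $O(n^2)$ operations, and an exponential counts as one operation, then*

$$Comp(MPG)=O(n^2\varkappa^{-1}\ln^2d\,\ln\varepsilon^{-1}).\tag{18}$$

*Proof.* 1) Put $v=y^*-l$. Then

$$0\le v_j\le\min\{y_j^*,2r\},\qquad r/\sqrt d\le u_j\le2r,\qquad\|u-v\|\le2r.$$

Fix a coordinate $j$ and omit it from the notation. Let

$$e_s=G^s_j-G_j(y^*),\qquad E=\max_{1\le s\le T}[e_s]_+,\qquad\omega=E+|e_0|.$$

Let $k_*$ be the smallest $k$ with $\beta_k\ge v$ and $h_k\ge2\omega$. Such a $k$ exists. Indeed, $\|y_s-y^*\|_\infty\le2rq$, so (3) gives $\omega\le3rq\sqrt d$, while $\beta_q\ge8r\sqrt d$.

Account $k_*$ is never closed, because $G^s-G^0\le\omega$. Hence Lemma 6 applies with $p_{k_*}=v$ and $p_k=0$ otherwise. Below, $\beta$ and $h$ refer to account $k_*$.

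*Accounts other than $k_*$.* The inequalities $G^s>\tilde G^s_k$ and $\hat w^s_k>0$ hold together only at the step when account $k$ is closed. This requires $h_k<\omega$. Therefore

$$\sum_s\sum_{k\ne k_*}(G^s-\tilde G^s_k)\hat w^s_k\le\omega\sum_{k:\,h_k<\omega}\beta_k\le\frac{2\omega^2}\Lambda.\tag{19}$$

*Account $k_*$.* Put $\tilde e_s=\tilde G^s_{k_*}-G_j(y^*)$. Either $\tilde e_s=e_s$, or $e_s<\tilde e_s=e_0-h\le-h/2\le-v$. Since $ev+\varphi(e,v)$ is constant for $e\le-v$,

$$G^s(\hat w^s_{k_*}-v)-\varphi(e_s,v)\le\tilde G^s_{k_*}(\hat w^s_{k_*}-v)-\varphi(\tilde e_s,v).\tag{20}$$

We also have

$$\varphi(\tilde e_s,v)\ge\frac v{3h}\tilde e_s^{\,2}+\frac13[e_s]_+^2.$$

For $\tilde e_s\ge-v$ this follows from $v\le h/2$. For $\tilde e_s<-v$ it follows from $\varphi(\tilde e_s,v)\ge v|\tilde e_s|/2$ and $|\tilde e_s|\le3h/2$. Since $\zeta^s_{k_*}=\tilde e_s-\tilde e_{s-1}$, we have $\sum_s(\zeta^s_{k_*})^2\le2e_0^2+4\sum_{s\ge1}\tilde e_s^{\,2}$. Hence

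$$\frac{3v}{36h}\sum_{s=1}^T(\zeta^s_{k_*})^2-\sum_{s=1}^T\varphi(\tilde e_s,v)\le\frac{e_0^2}{12}-\frac{E^2}3.\tag{21}$$

*Initial balances.* First,

$$\sum_{k\ge2}a_kw^0_k\le72\Lambda2^{-q}u^2\le36\Lambda r^2/d.$$

If $k_*=1$, the remaining part of $\sum_kB_k(p_k,w_k^0)$ is $B_1(v,u)$, which is at most $72\Lambda(v-u)^2$ by $\ln t\le t-1$.

If $k_*\ge2$, then $u\le\beta/4$ and $v/w^0_{k_*}\le8^q$. The remaining part is then at most

$$72\Lambda u^2+36\Lambda\beta^2\ln8^q\le80q\Lambda\beta^2.$$

By the minimality of $k_*$, either $v>\beta/2$, so that $v-u>\beta/4$, or $\beta<4\omega/\Lambda$. In all cases,

$$\sum_kB_k(p_k,w^0_k)\le1280q\Lambda(v-u)^2+\frac{1280q\,\omega^2}\Lambda+\frac{36\Lambda r^2}d.\tag{22}$$

*Summation.* Restore the index $j$, and note that $(y_s-y^*)_j=\sum_k(\hat w^s_{jk}-p_{jk})$. Sum (14) over $y=y_1,\dots,y_T$. Replace $G$ by $\tilde G$ using (19) and (20), and then apply (17), (21) and (22). This gives

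$$\frac\varkappa2\sum_{s=1}^T\|y_s-y^*\|^2\le1280q\Lambda\|v-u\|^2+36\Lambda r^2+\sum_j\Big(\frac{1282q}\Lambda\omega_j^2+\frac{e_{0,j}^2}{12}-\frac{E_j^2}3\Big).$$

Now $1282q/\Lambda\le1/6$ and $\omega_j^2\le2E_j^2+2e_{0,j}^2$. So the last sum is at most $\sum_je_{0,j}^2\le r^2$, and the right-hand side is at most $5200q\Lambda r^2$. By convexity of the squared norm and the choice of $T$, we obtain $\|\bar y-y^*\|^2\le r^2/4$.

2) It suffices to run $\lceil\log_2\varepsilon^{-1}\rceil$ stages, each with $T+1=O(\varkappa^{-1}\ln^2d)$ evaluations.

3) A step uses one evaluation, two products with $S$ and $O(dq)$ further operations, so it costs $O(n^2)$. □

**Remark 1.** For $M\ge L^2/\gamma$ and $L/\gamma\ge600$, part 2) of Theorem 1 shows that the number of evaluations in Theorem 2 is optimal in high dimension up to the factor $\ln^2d$. Part 1) shows that (6) cannot be replaced by (4), since for fixed $\varepsilon$ its examples can be taken of dimension polynomial in $L/\gamma$.

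## 7 Appendix

We prove Lemma 4, in the notation of Sections 3 and 4.

Each coordinate enters at most two of the vectors $\Pi_jz$, so the map $z\mapsto(\Pi_jz)_j$ has norm at most $\sqrt2$. By Lemma 1, $\Gamma$ is monotone and $144K^2$-Lipschitz, and

$$\|\Gamma(z)\|\le286K\|z\|,\qquad\|\Theta(u)\|\le1.5\sqrt N+\tfrac43\cdot19N\le27N.$$

With $t=\|w\|/R$,

$$\pi'(w)=\frac{\phi(t)}tI+\Big(\phi'(t)-\frac{\phi(t)}t\Big)\frac{ww^T}{\|w\|^2}.$$

The eigenvalues of this matrix lie in $[0,1]$. Both coefficients are bounded and have bounded derivatives in $t$, and the second vanishes for $t\le1$. Hence $\pi'$ is $C_0/R$-Lipschitz, where $C_0\ge1$ depends only on $\phi$. Our choice of $R$ gives $27NC_0/R=1/2$.

It follows that $F_U$ has Lipschitz constant at most $1+144K^2+\frac12\le146K^2$.

For two points $w$ and $\tilde w$, both $\pi'(w)(w-\tilde w)$ and $\pi'(\tilde w)(w-\tilde w)$ differ from $\pi(w)-\pi(\tilde w)$ by at most $C_0\|w-\tilde w\|^2/(2R)$. Since $\Theta$ is monotone,

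$$(F_U(w)-F_U(\tilde w),w-\tilde w)\ge\Big(1-\frac{27NC_0}R\Big)\|w-\tilde w\|^2=\frac12\|w-\tilde w\|^2.$$

If $\|w\|\le R$, then $F_U(w)=w-w^*+U\Gamma(U^T(w-w^*))$, whose norm is at most $287K\|w-w^*\|$. If $\|w\|>R$, then $\|F_U(w)\|\le\frac32\|w\|\le3\|w-w^*\|$.

Finally, in case (I), $\Theta=\nabla\vartheta$ for some function $\vartheta$ by Lemma 1. Then $F_U$ is the gradient of $\frac12\|w\|^2+\vartheta(U^T\pi(w))$. □

## 8 Concluding Remarks

The two Lipschitz conditions in [10] lead to different complexities. For general strongly monotone economies in high dimension, the local constant enters squared and the global constant enters linearly. By (12), no method improves in order on the smaller of the two bounds. Integrability removes the square, up to logarithmic factors, using only the local conditions on $\Omega$.

Several questions remain. We do not know whether the factor $\ln^2d$ in (18) is necessary. For integrable operators with $M<L^2/\gamma$ we have not matched the lower bound. The lower bounds do not address small fixed dimensions. Finally, the MPG method uses $\gamma$, $L$ and an initial distance bound, and its constants were chosen for ease of proof, so (18) is a worst-case result rather than a claim of practical speed.
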